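# Which Nested Lattices Attain the Wyner–Ziv Bound? A Characterization in Every Dimension, with an Application to Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nested lattice quantization of a Gaussian source with jointly Gaussian side information at the decoder, under mean-squared error. Such codes are known to approach the Wyner–Ziv bound when the coarse lattice is chosen to be a good channel code. We determine exactly which lattice pairs approach the bound, for the dithered code with nearest-point decoding followed by a scalar gain. We define a geometric defect $\theta$ of a pair, which compares its two Voronoi cells with Gaussian vectors. At rate $R$ nats per sample, in every dimension and at every correlation $|\rho|<1$, the optimally scaled code has a distortion $\bar d$ that satisfies

$$1+c\,\theta^{12}\;\le\;\bar d/D(R)\;\le\;\big(1+(2e^{R}\theta)^{2/3}\big)^3,$$

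where $c>0$ is uniform over compact sets of positive rates. The exponent $2/3$ cannot be improved.

In particular, at a fixed rate, a lattice with a geometrically similar sublattice is asymptotically optimal if and only if the uniform law on its Voronoi cell approaches a Gaussian in normalized Wasserstein distance. Every sequence of lattices with normalized second moment tending to $1/(2\pi e)$ has this property. We construct such similar pairs at every positive rate that a nested lattice code can have. We also show that asymptotically optimal pairs need no dither when $|\rho|>e^{-R}$, and we apply them to sensing a Brownian field.

## I. Introduction

### A. Compression in Dense Sensor Networks

Neighboring nodes of a dense sensor network record nearly the same values, and each node has little bandwidth with which to report them. The redundancy has to be removed without communication among the nodes. The basic task is therefore to quantize one measurement when a correlated one is known only to the receiver.

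Nested lattices give a simple way to do this. A node rounds its data to a fine lattice and reports the result modulo a coarse sublattice. This paper asks which lattices make that procedure optimal.

### B. Rate Distortion with Side Information

*1) Problem Statement:* Let $X,Y\in\mathbb R^n$ consist of $n$ independent copies of a centered Gaussian pair with correlation $\rho$, where $|\rho|<1$. Put $\sigma^2=\sigma_X^2(1-\rho^2)$. An encoder describes $X$ with $R$ nats per sample, and a decoder estimates $X$ from the description and $Y$. By the results of Wyner and Ziv [2], [3], the mean-squared error per sample is at least

$$D(R)=\sigma^2e^{-2R},\tag{1}$$

and long codes approach this value.

*2) Lattice Quantization with Side Information:* Servetto [1] proposed to use a lattice with small normalized second moment together with a geometrically similar sublattice. He judged the resulting code by the limit of $\bar d/D(R)$ as $|\rho|\to1$.

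With a lattice scale $s$ chosen so that $s/\sigma\to\infty$, he found that this ratio diverges. He therefore replaced the fine lattice by a non-lattice quantizer. His main result is that the ratio for the modified code tends to one as correlation, rate and dimension all grow. The derivation uses high-resolution approximations, and nothing below depends on it.

We show that the original design needs no such replacement. With $s$ proportional to $\sigma$ and the usual linear estimate at the decoder, it is asymptotically optimal at each fixed rate, for every sequence of good lattice quantizers. This follows from a necessary and sufficient condition that applies to all nested pairs.

### C. Related Work

*1) Codes and Quantizers:* Nested lattice codes for this problem are due to Zamir and Shamai [4] and to Zamir, Shamai and Erez [5]. They attain (1) at all rates and correlations if the fine lattice is good for quantization and the coarse lattice has vanishing block error probability against the effective noise. Pairs with these properties are obtained from random ensembles [6], [7]. A lattice $\Lambda$ with both properties also gives optimal similar pairs $(\Lambda,q\Lambda)$ at the rates $\ln q$, for integers $q\ge 2$. Explicit optimal schemes use polar lattices [10], or scalar lattices with probabilistic shaping [12].

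These results give sufficient conditions and particular constructions. They do not say whether a given good quantizer, such as the best lattice quantizer of each dimension, can serve as the coarse lattice. They also give no necessary condition.

The closest analyses of a *given* pair are those of Liu, Cheng, Liveris and Xiong [8] and of Ling, Gao and Belfiore [9], both at high resolution. The first shows that in a fixed dimension the gap to (1) grows with the rate. The second observes that block error probability is not the natural criterion here, and bounds the overload distortion by a derivative of the theta series. Similar sublattices are studied in [13].

*2) Information-Theoretic Performance Bounds:* Recent finite-blocklength results for unrestricted Wyner–Ziv codes include [14] and [15], which concern discrete sources and excess-distortion probability. They optimize over all codes, whereas we evaluate a prescribed code.

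Our proofs borrow several ideas:

- Zamir and Feder [16] identified the normalized second moment with a divergence from Gaussianity.
- Kipnis and Reeves [17] compared the error of random spherical codes with Gaussian noise in Wasserstein distance.
- Our converse follows Fisher information along the heat flow, in the manner of Costa [19].
- Our construction of similar pairs uses an averaging argument of Ordentlich [21].

### D. Main Contributions and Organization of the Paper

- **A characterization (Theorem 1).** For dithered nested lattice codes with nearest-point decoding and a scalar gain, we bound $\bar d/D(R)$ from both sides by one geometric quantity. The bounds do not depend on the dimension or the correlation. For rates in a compact subset of $(0,\infty)$, they give a necessary and sufficient condition for asymptotic optimality.
- **Similar pairs (Corollary 1 and Proposition 1).** At a fixed rate, the condition for a similar pair involves the base lattice alone, and quantization goodness implies it. Such pairs exist at every rate $\frac1k\ln N$, for integers $N\ge2$ and $k\ge1$.
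- **A finite correlation suffices (Theorem 2).** For pairs that satisfy the condition, the undithered encoder of [1] is asymptotically optimal whenever $|\rho|>e^{-R}$.
- **Sharpness (Proposition 2).** At each of the above rates with $R\ge\frac12\ln2$, the upper bound of Theorem 1 has the right order as $e^R\theta\to0$, even if arbitrary decoders are allowed.

Section II defines the codes and constructs similar pairs. Section III contains the performance analysis. Section IV treats a sensor network, and Section V lists what remains open. The Appendix proves Proposition 2.

## II. Design of Lattice Codes with Side Information

### A. Definitions

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\Gamma\sim\mathcal N(0,I_n)$. For random vectors in $\mathbb R^n$, write

$$\|A\|^2=\tfrac1n\mathbb E|A|^2,\qquad \mathcal W(A,A')=\inf\|A-A'\|,$$

where the infimum is over couplings. The same normalization is used for distances to a set $C$, so that

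$$\|\operatorname{dist}(A,C)\|\le\|\operatorname{dist}(A',C)\|+\mathcal W(A,A').$$

Adding the same independent vector to $A$ and $A'$ does not increase $\mathcal W$. Differential entropy is $h$, and relative entropy is $\mathrm{KL}$.

A full-rank lattice $\Lambda\subset\mathbb R^n$ has Voronoi cell

$$V(\Lambda)=\{v:\ 2\langle v,\lambda\rangle\le|\lambda|^2\ \text{ for all }\lambda\in\Lambda\},$$

of volume $\nu(\Lambda)$. Let $Q_\Lambda$ be the nearest-point map, with ties broken consistently under lattice translations, and let $[x]_\Lambda=x-Q_\Lambda(x)$. Like every nearest-point map, $Q_\Lambda$ is monotone:

$$\langle Q_\Lambda(x)-Q_\Lambda(y),\,x-y\rangle\ge0.\tag{2}$$

Let $U_\Lambda$ be uniform on $V(\Lambda)$, and define

$$m(\Lambda)=\|U_\Lambda\|^2,\qquad G(\Lambda)=\frac{m(\Lambda)}{\nu(\Lambda)^{2/n}},\qquad \epsilon(\Lambda)=\ln\big(2\pi e\,G(\Lambda)\big).$$

A sequence of lattices is *good for quantization* if $\epsilon(\Lambda)\to0$.

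A *nested pair* consists of lattices $\Lambda_c\subsetneq\Lambda_f$. Subscripts $f$ and $c$ refer to these two lattices, and $V_f\subset V_c$. The pair is *similar* if $\Lambda_c=\kappa\Lambda_f$, where $\kappa$ is a scalar multiple of an orthogonal map. The rate of a pair is $R=\frac1n\ln(\nu_c/\nu_f)$.

We introduce three scale-invariant quantities:

$$\omega(\Lambda)=\mathcal W\Big(\frac{U_\Lambda}{\sqrt{m(\Lambda)}},\Gamma\Big),\qquad
\delta=\Big\|\operatorname{dist}\Big(\Gamma,\frac{V_c}{e^R\sqrt{m_f}}\Big)\Big\|,\qquad
\theta=\omega(\Lambda_f)+\delta.\tag{3}$$

Thus $\omega$ measures how far the quantization error is from Gaussian, and $\delta$ measures how far a Gaussian of variance $e^{2R}m_f$ protrudes from the coarse cell. We call $\theta$ the *defect* of the pair. It is at most $1+\sqrt2$.

### B. Encoding/Decoding Algorithms

Write $X=S+Z$, where $S=\mathbb E[X|Y]$. Then $Z\sim\mathcal N(0,\sigma^2I)$ is independent of $Y$.

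A code is specified by a nested pair, a scale $s>0$ that multiplies both lattices, and a gain $\beta\ge0$. We absorb $s$ into the lattices. Let $T$ be a dither, uniform on $V_f$, independent of $(X,Y)$, and known at both ends.

The encoder computes $P=Q_f(X+T)$ and sends its coset modulo $\Lambda_c$. The decoder outputs

$$\hat X=S+\beta\,[P-T-S]_c,\tag{4}$$

which depends on $P$ only through that coset. This is the scheme of [5], up to a rescaling. The *undithered* code has $T=0$, and its encoder is that of [1]. If one also puts $\beta=1$ and replaces $S$ by $Y$, then (4) is the decoder of [1].

### C. Rate and Distortion Computation

There are $\nu_c/\nu_f=e^{nR}$ cosets, so the code has fixed rate $R$. Put

$$U=P-T-X,\qquad W=Z+U.$$

With dither, $U$ is uniform on $V_f$ and independent of $(X,Y)$ [16]. With or without dither,

$$\bar d=\|X-\hat X\|^2=\big\|Z-\beta[W]_c\big\|^2.\tag{5}$$

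### D. Similar Sublattices at Every Rate

The rate of any nested pair has the form $\frac1k\ln N$. Every such value is attained by similar pairs that are good for quantization.

**Proposition 1.** *Let $N\ge2$, $k\ge1$ and $r\ge1$ be integers with $\ell=kr\ge3$. In dimension $k\ell$ there is a similar pair $(\Lambda,\kappa\Lambda)$ of rate $\frac1k\ln N$ with $\epsilon(\Lambda)\le C(\ln\ell)/\ell$, where $C$ is an absolute constant.*

*Proof.* Draw $L_0\subset\mathbb R^\ell$ from the $SL_\ell(\mathbb R)$-invariant probability measure on lattices of unit volume. Choose a uniformly random ordered basis $b_1,\dots,b_\ell$ of the $\mathbb Z/N\mathbb Z$-module $L_0/NL_0$. Let $L_j$ be the preimage in $L_0$ of the span of $b_{jr+1},\dots,b_\ell$. Then

$$L_0\supset L_1\supset\dots\supset L_k=NL_0,\qquad \nu(L_j)=N^{jr}.$$

The lattices $M_j=N^{-j/k}L_j$ have unit volume. They satisfy $M_k=M_0$ and $N^{1/k}M_{j+1}\subset M_j$. Define

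$$\Lambda=M_0\oplus\dots\oplus M_{k-1},\qquad \kappa(x_0,\dots,x_{k-1})=N^{1/k}(x_1,\dots,x_{k-1},x_0).$$

Then $\kappa\Lambda\subset\Lambda$ is a similar sublattice of rate $\frac1k\ln N$, and $G(\Lambda)=\frac1k\sum_jG(M_j)$.

The construction commutes with the action of $SL_\ell(\mathbb R)$. Each $M_j$ therefore has an invariant law, which by uniqueness is the law of $L_0$. It remains to bound $\mathbb E\,G(L_0)$, and here we follow [21].

Let $B$ be the centered ball of radius $\varrho$ and volume $v_\ell\varrho^\ell$. Siegel's mean value theorem [22] gives $\mathbb E\,\#((y+L_0)\cap B)=1+v_\ell\varrho^\ell$ for $y\in B$. By Jensen's inequality,

$$\mathbb E\,\operatorname{vol}\big(V(L_0)\cap B\big)=\mathbb E\int_B\frac{dy}{\#((y+L_0)\cap B)}\ge\frac{v_\ell\varrho^\ell}{1+v_\ell\varrho^\ell}.$$

Integrating the complementary probability and using Stirling's formula,

$$\mathbb E\,G(L_0)\le\frac1\ell\int_0^\infty\frac{2\varrho\,d\varrho}{1+v_\ell\varrho^\ell}
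=\frac{1}{\ell\,v_\ell^{2/\ell}}\cdot\frac{2\pi/\ell}{\sin(2\pi/\ell)}=\frac{1+O((\ln\ell)/\ell)}{2\pi e}.$$

Some realization of $\Lambda$ does at least as well as the average. ∎

## III. Asymptotics of Quantizers with Side Information

### A. Performance Metric and Main Result

*1) Performance Metric:* For the dithered code, define

$$\mathcal L(\Lambda_f,\Lambda_c)=\inf_{s>0,\ \beta\ge0}\ \frac{\bar d}{D(R)}.$$

By (5), this depends on neither $\sigma$ nor $\rho$. We take $\sigma=1$ in all proofs. The converse (1) holds for each value of the dither, so $\mathcal L\ge1$.

The quantity $\mathcal L$ also governs the figure of merit of [1]. Take $T=0$, fix $\beta$ and $s/\sigma$, and let $|\rho|\to1$. The variance of $S/\sigma$ tends to infinity, so the density of $[S]_f/\sigma$ converges uniformly to the uniform density on the cell. Since $U=-[S+Z]_f$, the density of $(Z,U)/\sigma$ relative to its dithered counterpart converges uniformly to one. Hence $\lim_{|\rho|\to1}\bar d/D(R)$ equals the dithered ratio, and its infimum over $s/\sigma$ and $\beta$ is $\mathcal L$.

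*2) Main Result:*

**Theorem 1.** *For every nested pair, in every dimension,*

$$\mathcal L\le\big(1+(2e^R\theta)^{2/3}\big)^3.\tag{6}$$

*For every $0<R_1\le R_2<\infty$ there is a constant $c=c(R_1,R_2)>0$ such that every nested pair with $R\in[R_1,R_2]$, in every dimension, satisfies*

$$\mathcal L\ge1+c\,\theta^{12}.\tag{7}$$

*Consequently, along any sequence of pairs with rates in $[R_1,R_2]$, we have $\mathcal L\to1$ if and only if $\omega(\Lambda_f)\to0$ and $\delta\to0$.*

**Corollary 1.** *(i) Along any sequence of similar pairs $(\Lambda,\kappa\Lambda)$ with rates in $[R_1,R_2]$, we have $\mathcal L\to1$ if and only if $\omega(\Lambda)\to0$.*

*(ii) Every similar pair satisfies*

$$\mathcal L\le\Big(1+\big(16\,e^{2R}\epsilon(\Lambda)\big)^{1/3}\Big)^3.\tag{8}$$

*(iii) Along any sequence of nested pairs with bounded rates in which both lattices are good for quantization, $\theta\to0$ and $\mathcal L\to1$.*

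Together, Proposition 1 and (8) give the conclusion $\bar d/D(R)\to1$ of [1] with two similar lattices, at each fixed rate $\frac1k\ln N$. This holds without dither in the limit $|\rho|\to1$, and with dither at every $\rho$.

*3) Tools:* We use the following facts.

**(T1)** *Talagrand's inequality* [18]. For $v>0$,

$$\mathcal W(A,\sqrt v\,\Gamma)^2\le\tfrac{2v}{n}\,\mathrm{KL}(A\,\|\,\sqrt v\,\Gamma).$$

**(T2)** If $B\sim\mathcal N(0,uI)$ is independent of $A$ and $A'$, then

$$\mathrm{KL}(A+B\,\|\,A'+B)\le \frac{n\,\mathcal W(A,A')^2}{2u}.$$

This is joint convexity of relative entropy, applied to a coupling. Taking $A'=U_\Lambda$ and reducing modulo $\Lambda$ gives

$$\ln\nu(\Lambda)-h([A+B]_\Lambda)\le\frac{n\,\mathcal W(A,U_\Lambda)^2}{2u}.$$

**(T3)** *De Bruijn's identity* [20]. When Gaussian noise of variance $u$ is added, the derivative of entropy in $u$ is half the Fisher information. The usual integration by parts proves this on a flat torus as well as on $\mathbb R^n$.

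**(T4)** *The entropy power inequality* [20]. For independent $A,A'$ and $0\le\alpha\le1$,

$$h(\sqrt\alpha A+\sqrt{1-\alpha}\,A')\ge\alpha h(A)+(1-\alpha)h(A').$$

**(T5)** *Concentration of information* [23]. If $A$ has a log-concave density $p$ on $\mathbb R^n$ and $\tau\ge0$, then

$$\ln\mathbb E\,e^{\tau(\ln p(A)+h(A))}\le n\big(\tau-\ln(1+\tau)\big)\le n\tau^2/2.$$

*Proof of Corollary 1, given Theorem 1.* The relative entropy of $U_\Lambda/\sqrt{m(\Lambda)}$ from $\Gamma$ is $n\epsilon(\Lambda)/2$. By (T1),

$$\omega(\Lambda)^2\le\epsilon(\Lambda).\tag{9}$$

Put $\chi=\sqrt{m_c}/(e^R\sqrt{m_f})=e^{(\epsilon_c-\epsilon_f)/2}$. The set in the definition of $\delta$ contains $\min(\chi,1)\,U_{\Lambda_c}/\sqrt{m_c}$. Hence

$$\delta\le\omega(\Lambda_c)+(1-\chi)_+.$$

For a similar pair, $\chi=1$ and $\omega(\Lambda_c)=\omega(\Lambda_f)$, so $\omega\le\theta\le2\omega$. This proves (i) and (ii). In case (iii), $\chi\to1$, and (9) gives $\theta\to0$. ∎

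### B. Upper Bound on the Average Error

We do not require the decoder to identify $P$ correctly. We bound the size of its mistake, using only the inequalities that define a Voronoi cell.

**Lemma 1.** *Let $0<t<1$, $y\in\mathbb R^n$, $\lambda=Q_\Lambda(y)$ and $\Delta=\operatorname{dist}(y,tV(\Lambda))$. Then*

$$|\lambda|\le\frac{2\Delta}{1-t},\qquad \langle y,\lambda\rangle\le\frac{2\Delta^2}{(1-t)^2}.$$

*Proof.* Let $v$ be the point of $tV(\Lambda)$ nearest to $y$. Since $|y-\lambda|\le|y|$,

$$\tfrac12|\lambda|^2\le\langle y,\lambda\rangle=\langle y-v,\lambda\rangle+\langle v,\lambda\rangle\le\Delta|\lambda|+\tfrac t2|\lambda|^2.$$

The outer terms give the first bound. Substituting it on the right gives the second. ∎

*Proof of (6).* Let $a=e^{-2R}$ and fix $t\in(\sqrt a,1)$. Choose the scale so that $m=m_f$ equals $a/(t^2-a)$, and put

$$w=1+m=t^2m/a,\qquad \beta=1/w.$$

Then $\|Z-\beta W\|^2=m/w=a/t^2$.

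Let $\Delta=\operatorname{dist}(W,tV_c)$. We have $\mathcal W(W,\sqrt w\,\Gamma)\le\sqrt m\,\omega(\Lambda_f)$. By (3), we also have $\|\operatorname{dist}(\sqrt w\,\Gamma,tV_c)\|=\sqrt w\,\delta$. Therefore $\|\Delta\|^2\le w\theta^2$.

Writing $Q=Q_c(W)$,

$$\begin{aligned}
\bar d&\overset{(a)}{=}\frac a{t^2}+\frac{2\beta}{n}\,\mathbb E\big\langle(1-\beta)W-U,\,Q\big\rangle+\beta^2\|Q\|^2\\
&\overset{(b)}{\le}\frac a{t^2}+\frac{2\beta(1-\beta)}{n}\,\mathbb E\langle W,Q\rangle+\beta^2\|Q\|^2\\
&\overset{(c)}{\le}\frac a{t^2}+\frac{4\beta\|\Delta\|^2}{(1-t)^2}\ \le\ \frac a{t^2}+\frac{4\theta^2}{(1-t)^2},
\end{aligned}$$

where:

- (a) expands (5), using $Z-\beta W=(1-\beta)W-U$;
- (b) uses (2), which gives $\mathbb E\langle U,Q_c(Z+U)\rangle\ge\mathbb E\langle U,Q_c(Z)\rangle=0$;
- (c) is Lemma 1.

Over $t\in(0,1)$, the last expression has minimum $\big(a^{1/3}+(2\theta)^{2/3}\big)^3$. If the minimizer exceeds $\sqrt a$, we use it. Otherwise the minimum is at least $1$, and $\beta=0$ gives $\bar d=1$. Dividing by $a$ proves (6). ∎

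### C. Lower Bound on the Average Error

We now prove (7). Constants in $O(\cdot)$ depend only on $R_1$ and $R_2$. Put

$$a=e^{-2R},\qquad m_0=\frac a{1-a},\qquad m=m_f.$$

Suppose that some scale and gain give $\bar d\le a+\xi$, with $0<\xi\le\xi_0(R_1,R_2)$ for a sufficiently small $\xi_0$. We show that $\theta=O(\xi^{1/12})$. Since $\theta$ is bounded, this implies (7).

Let $(B_u)_{0\le u\le1}$ be a Brownian motion in $\mathbb R^n$, independent of $U$, with $B_1=Z$. Put $W_u=U+B_u$. For a lattice $\Lambda'$ with $V_f\subset V(\Lambda')$, define

$$J(u)=u^{-2}\big\|\mathbb E[B_u\mid W_u]\big\|^2,\qquad j_{\Lambda'}(u)=u^{-2}\big\|\mathbb E\big[B_u\mid[W_u]_{\Lambda'}\big]\big\|^2.$$

Differentiating the Gaussian kernel shows that these are the Fisher informations per dimension of $W_u$ on $\mathbb R^n$ and on $\mathbb R^n/\Lambda'$, respectively.

On the torus, the entropy of $W_u$ is at most $\ln\nu(\Lambda')$. It is at least $h(U)=\ln\nu_f$, because adding independent noise cannot decrease it. By (T3),

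$$\int_0^1j_{\Lambda'}(u)\,du\le\frac2n\ln\frac{\nu(\Lambda')}{\nu_f}.\tag{10}$$

*1) The modulo map is nearly affine in the noise.* Put

$$F=[W]_c,\qquad\psi=\|F\|^2,\qquad b=\tfrac1n\mathbb E\langle Z,F\rangle,\qquad r=b^2/\psi.$$

Since $\bar d=1-2\beta b+\beta^2\psi<1$, we have $b>0$ and $r\ge1-\bar d\ge1-a-\xi$.

Let $F_u=\mathbb E[F\mid U,B_u]$, and write

$$F=F_0+bZ+H.\tag{11}$$

Here $F_0$ is a function of $U$, and $H=H(Z,U)$ is orthogonal to $Z$. Consequently

$$z:=\frac{\|F-F_0\|^2}{\psi}=r+\frac{\|H\|^2}{\psi}\le1.$$

Given $U$, expand $F$ in Hermite polynomials of $Z$. Conditioning on $B_u$ multiplies the squared norm of the degree-$i$ term by $u^i$. Thus $\|F_u-F_0\|^2\le u\|F-F_0\|^2$, and

$$\|F_u\|^2\le\psi\big(1-(1-u)z\big).$$

The vector $F_u$ is a function of $[W_u]_c$. Using also $\mathbb E[B_u\mid Z,U]=uZ$, we get

$$\mathbb E\big\langle\mathbb E[B_u\mid[W_u]_c],\,F_u\big\rangle=\mathbb E\langle B_u,F_u\rangle=\mathbb E\langle B_u,F\rangle=nub.$$

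By Cauchy–Schwarz, $j_{\Lambda_c}(u)\ge b^2/\|F_u\|^2$. Inserting this into (10),

$$2R\ge r\int_0^1\frac{dv}{1-zv}\ge r\int_0^1\Big(\frac1{1-rv}+(z-r)v\Big)dv=\ln\frac1{1-r}+\frac r2\cdot\frac{\|H\|^2}{\psi}.$$

Since $1-r\le a+\xi$, we conclude that

$$r=1-a+O(\xi),\qquad \|H\|^2/\psi=O(\xi).\tag{12}$$

*2) Its slope is nearly one.* By (2), $\mathbb E\langle Z,Q_c(Z+U)\rangle\ge\mathbb E\langle Z,Q_c(U)\rangle=0$. Hence $b\le1$. By (11),

$$Q_c(Z+U)=(1-b)Z+(U-F_0)-H(Z,U).$$

Let $Z'$ be a second standard Gaussian vector, with $(Z,Z')$ independent of $U$ and $Z-Z'\sim\mathcal N(0,b^2I)$. Subtracting the corresponding identity for $Z'$ shows that

$$(1-b)(Z-Z')-H(Z,U)+H(Z',U)\in\Lambda_c.$$

Put $\zeta=b(1-b)$. The vector $(1-b)(Z-Z')$ has the law of $\zeta Z$, so

$$\|\operatorname{dist}(\zeta Z,\Lambda_c)\|\le2\|H\|.$$

On the other hand, $F$ lies in $V_c$, so

$$|F|=\operatorname{dist}(F,\Lambda_c)\le|F-\zeta Z|+\operatorname{dist}(\zeta Z,\Lambda_c).$$

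Taking norms and using $0\le\zeta\le b$,

$$\sqrt\psi\le\sqrt{\psi-2\zeta b+\zeta^2}+2\|H\|\le\sqrt\psi-\frac{\zeta b}{2\sqrt\psi}+2\|H\|.$$

This rearranges to $r(1-b)\le4\|H\|/\sqrt\psi$. By (12),

$$1-b=O(\sqrt\xi),\qquad\psi=\frac1{1-a}+O(\sqrt\xi).\tag{13}$$

*3) A slightly enlarged coarse lattice has small overload.* We have $|F|\le|W|$. Also $F-Z\in U+\Lambda_f$, so $|F-Z|\ge|U|$. These two facts give $\psi\le1+m$ and $m\le\psi-2b+1$. Therefore

$$0\le1+m-\psi\le2(1-b),\qquad m=m_0+O(\sqrt\xi).\tag{14}$$

Consider the convex function

$$\phi(y)=|y|^2-\operatorname{dist}(y,\Lambda_c)^2=\max_{\lambda\in\Lambda_c}\big(2\langle y,\lambda\rangle-|\lambda|^2\big).$$

By Jensen's inequality and (14), for $0\le u\le1$,

$$\mathbb E\phi(W_u)\le\mathbb E\phi(W)=n(1+m-\psi)=O(n\sqrt\xi).$$

Put $\eta=\xi^{1/6}\le\frac12$, $t=1-\eta$ and $\Lambda'=\Lambda_c/t$. If $\lambda=Q_c(ty)$, then $2t\langle y,\lambda\rangle\ge|\lambda|^2$. Hence $\phi(y)\ge(1/t-1)|\lambda|^2$. Since $Q_{\Lambda'}(y)=\lambda/t$, it follows that

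$$\|Q_{\Lambda'}(W_u)\|^2\le\frac{\mathbb E\phi(W_u)}{n\,t(1-t)}=O(\eta^2)\qquad(0\le u\le1).\tag{15}$$

*4) The bound on Fisher information transfers to $\mathbb R^n$.* Let $p_u$ be the density of $W_u$ on $\mathbb R^n$. It is log-concave, because $V_f$ is convex. The function $\ln p_u(y)+|y|^2/(2u)$ is convex, because it is the logarithm of a Laplace transform. It follows that

$$g_u(y)=\mathbb E[B_u\mid W_u=y]=-u\nabla\ln p_u(y)$$

has Jacobian between $0$ and $I$, and so is 1-Lipschitz.

Conditional expectation is the best approximation in mean square. Therefore

$$\begin{aligned}
u^2\big(J(u)-j_{\Lambda'}(u)\big)&=\big\|g_u(W_u)-\mathbb E\big[g_u(W_u)\mid[W_u]_{\Lambda'}\big]\big\|^2\\
&\le\big\|g_u(W_u)-g_u([W_u]_{\Lambda'})\big\|^2\ \le\ \|Q_{\Lambda'}(W_u)\|^2.
\end{aligned}$$

Combining this with (10) and (15),

$$\int_\eta^1J(u)\,du\le2R-2\ln t+O(\eta^2)\int_\eta^1\frac{du}{u^2}=2R+O(\eta).\tag{16}$$

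*5) The defect is small.* Let

$$K(u)=\tfrac1n\mathrm{KL}\big(W_u\,\|\,\sqrt{m+u}\,\Gamma\big)=\tfrac12\ln\big(2\pi e(m+u)\big)-\tfrac1nh(W_u).$$

Note that $(m_0+1)/m_0=e^{2R}$. By (T3), (14) and (16),

$$K(\eta)-K(1)=\frac12\int_\eta^1J(u)\,du-\frac12\ln\frac{m+1}{m+\eta}\le O(\eta).$$

By (T4), $K(1)\le\frac{m+\eta}{m+1}K(\eta)$. Hence $K(\eta)=O(\eta)$, and (T1) gives

$$\mathcal W\big(W_\eta,\sqrt{m+\eta}\,\Gamma\big)=O(\sqrt\eta).$$

Removing the added noise from both arguments changes this distance by at most $2\sqrt\eta$. Since $m$ is bounded away from zero, $\omega(\Lambda_f)=O(\sqrt\eta)$.

Finally, $\operatorname{dist}(tW,V_c)\le|Q_c(tW)|$, so (15) gives $\|\operatorname{dist}(W,V_c)\|=O(\eta)$. The vector $W$ is within $O(\sqrt\eta)$ of $\sqrt{1+m}\,\Gamma$ in the distance $\mathcal W$. By (14), $1+m=e^{2R}m+O(\sqrt\xi)$. Hence $\delta=O(\sqrt\eta)$.

We have shown that $\theta=O(\xi^{1/12})$, which completes the proof of Theorem 1. ∎

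### D. Removing the Dither at Finite Correlation

Some fixed value of the dither always does as well as the average. The next result shows that above an explicit correlation, the value zero is asymptotically enough.

**Theorem 2.** *Consider a sequence of nested pairs with rates tending to $R\in(0,\infty)$ and with $\theta\to0$. If $e^{-R}<|\rho|<1$, there are scales and gains for which the undithered code satisfies $\bar d\to D(R)$.*

*Proof.* With $\sigma=1$, the vector $S$ has variance $v=\rho^2/(1-\rho^2)$ per coordinate. The hypothesis on $\rho$ says that $v>m_0=1/(e^{2R}-1)$. Fix $m\in(m_0,v)$ and scale the lattices so that $m_f=m$.

Let $\bar U$ be uniform on $V_f$, and write $\omega=\omega(\Lambda_f)$. Split $S=S_1+S_2$ into independent Gaussian vectors of variances $m$ and $v-m$.

The error $U=-[S+Z]_f$ now depends on $Z$. By (T2), its conditional law given any value of $Z$ has relative entropy from $\bar U$ equal to

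$$\ln\nu_f-h([S]_f)\le\frac{nm\omega^2}{2(v-m)}=o(n).\tag{17}$$

Couple $S_1$ with $\bar U$, independently of $(S_2,Z)$. Since $\bar U+S_2+Z$ is uniform modulo $\Lambda_f$,

$$\|U\|=\|\operatorname{dist}(S+Z,\Lambda_f)\|\le\sqrt m\,(1+\omega).\tag{18}$$

Fix $u>0$, and let $B\sim\mathcal N(0,uI)$ be independent of everything else. The density $p$ of $\bar U+B$ is log-concave. By (T2) and equality of second moments,

$$h(p)\ge\tfrac n2\ln\big(2\pi e(m+u)\big)-o(n).$$

For any law $\mu$ with $\mathrm{KL}(\mu\|p)=d$, the variational formula for relative entropy and (T5) give

$$\tau\big(\mathbb E_\mu\ln p+h(p)\big)\le d+n\tau^2/2\qquad\text{for all }\tau>0.$$

Optimizing over $\tau$ yields

$$h(\mu)=-d-\mathbb E_\mu\ln p\ge h(p)-d-\sqrt{2nd}.$$

Apply this to the law of $U+B$ given $Z$. By (17) and data processing, $d=o(n)$. Thus

$$h(U+B\mid Z)\ge\tfrac n2\ln\big(2\pi e(m+u)\big)-o(n).$$

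Together with (18), this shows that $(Z,U+B)$ has relative entropy $o(n)$ from $\mathcal N(0,I)\otimes\mathcal N(0,(m+u)I)$. Apply (T1) in $\mathbb R^{2n}$ after rescaling the second block, and then let $u\downarrow0$. We find that $(Z,U)$ can be coupled, with error $o(1)$ in $\|\cdot\|$, to independent Gaussian vectors of variances $1$ and $m$.

Put $\beta=1/(1+m)$ and $t^2=(1+m)/(e^{2R}m)$. Since $m>m_0$, we have $t<1$. The coupling gives $\|Z-\beta W\|^2\to m/(1+m)$. Together with $\delta\to0$, it also gives $\|\operatorname{dist}(W,tV_c)\|\to0$.

By Lemma 1, $\|Q_c(W)\|\to0$. Hence $\bar d\to m/(1+m)$. Letting $m\downarrow m_0$ slowly along the sequence proves the theorem. ∎

Some restriction on $\rho$ is necessary. For the pair $(\Lambda,2\Lambda)$, the undithered encoder almost surely gives $X$ and $-X$ the same message. At $\rho=0$ that message does not reduce the distortion at all.

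### E. Remarks on the Bounds

*1) On the Sharpness of the Upper Bound:*

**Proposition 2.** *Let $R=\frac1k\ln N\ge\frac12\ln2$, with $N$ and $k$ positive integers, and let $0<x\le1$. There is a similar pair of rate $R$ with $e^{2R}\epsilon(\Lambda)\le x$ whose dithered encoder satisfies*

$$\bar d/D(R)\ge1+x^{1/3}/7$$

*at every scale and with every decoder.*

The proof is in the Appendix. These pairs have $e^R\theta\le2\sqrt x$. So neither the exponent $2/3$ nor the factor $e^R$ in (6) can be improved.

In the high-rate regime of [1], the condition $e^{2R}\epsilon(\Lambda)\to0$ guarantees optimality of similar pairs, by (8). A positive constant upper bound on this product does not.

*2) On the Classical Goodness Conditions:* Neither of the usual hypotheses is necessary. Take $\Lambda_0\subset\mathbb R^{n-1}$ good for quantization, with $m(\Lambda_0)=1$, and let $\Lambda=\Lambda_0\oplus e^{-n^2}\mathbb Z$. Then $\omega(\Lambda)\to0$, so $(\Lambda,2\Lambda)$ is asymptotically optimal. Yet $G(\Lambda)\to\infty$, and at any bounded scale the probability that $Q_c(W)\ne0$ tends to one.

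Quantization goodness is sufficient, however. Corollary 1 applies, with no further verification, to the best lattice quantizers of each dimension and to the polar lattices of [11], paired with any similar sublattices of bounded rate.

## IV. Applications in Sensor Networks

### A. Network Model

As in [1], the field is a standard Brownian motion on $[0,1]$, drawn independently in each of $n$ time slots. Sensor $i$, for $1\le i\le K$, records the vector $X_i\in\mathbb R^n$ of values at location $i/K$. The sensors do not cooperate.

The throughput available to each node is of order $K^{-1/2}$ [1], [24]. We therefore need optimal pairs at low rates, which Proposition 1 supplies.

**Corollary 2.** *Fix $K$, and consider any sequence of similar pairs of fixed rate $R\ge K^{-1/2}$ with $\omega(\Lambda)\to0$. If all sensors use these pairs with independent dithers, the receiver can estimate the field with mean-squared error at most $2K^{-1/2}+o(1)$, uniformly over locations.*

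### B. Distortion Computation

*Proof.* Scale the lattices so that $m_f=1$. Let $A_i=P_i-T_i=X_i+U_i$. Since $\omega\to0$, the $U_i$ can be coupled within $o(1)$ to independent standard Gaussian vectors $\Gamma_i$ that are independent of the field. Put $A_i^*=X_i+\Gamma_i$.

Let $S_i^*=\sum_{l<i}c_{il}A_l^*$ be the best predictor of $X_i$ from the preceding $A_l^*$. Its error variance $\pi_i$ satisfies

$$\pi_1=\frac1K,\qquad\pi_{i+1}=\frac{\pi_i}{1+\pi_i}+\frac1K.$$

By induction, $\pi_i\le2K^{-1/2}$. Hence $t_i^2:=(1+\pi_i)e^{-2R}<1$.

The receiver computes, in order,

$$\hat S_i=\sum_{l<i}c_{il}\hat A_l,\qquad \hat A_i=\hat S_i+[P_i-T_i-\hat S_i]_c=A_i-Q_c(A_i-\hat S_i).$$

Suppose that $\|\hat A_l-A_l^*\|\to0$ for all $l<i$. Then $A_i-\hat S_i$ is within $o(1)$ of $A_i^*-S_i^*\sim\mathcal N(0,(1+\pi_i)I)$. Since $\delta\le\omega\to0$, its distance from $t_iV_c$ tends to zero in $\|\cdot\|$. Lemma 1 then gives $\|\hat A_i-A_i^*\|\to0$, which completes the induction.

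At any location in $[(i-1)/K,\,i/K]$, the predictor $S_i^*$ has error variance at most $\pi_i$. Using $\hat S_i$ at these locations proves the claim. ∎

Decoding errors may occur at every sensor, but their total effect vanishes. With a total rate of order $\sqrt K$, the distortion order $K^{-1/2}$ cannot be improved even by pooling the data, because the distortion-rate function of Brownian motion decays as the reciprocal of the rate [25].

## V. Conclusions

At rates in a compact subset of $(0,\infty)$, a dithered nested lattice code with decoder (4) approaches the Wyner–Ziv bound exactly when its defect $\theta$ vanishes. For similar pairs, this is a property of the base lattice alone. The rule proposed in [1], a good lattice quantizer with a similar sublattice, is therefore asymptotically optimal once the scale and the gain are chosen correctly. Such pairs exist at every possible rate.

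Several questions remain open:

- We have no reason to think that the exponent $12$ in (7) is optimal.
- The necessity statement is proved for the decoder (4), and not for arbitrary decoders.
- We do not know whether $e^{-R}$ is the exact threshold in Theorem 2.
- All results assume exact nearest-point search, and make no claim about its complexity.

## Appendix

### A. Proof of Proposition 2

Take $\sigma=1$, $a=e^{-2R}\le\frac12$ and $m_0=a/(1-a)$.

The pair $(Y,[W]_c)$ determines $P-T$ modulo $\Lambda_c$. Hence it almost surely determines both the dither and the message. Since $Y$ is independent of $(Z,U)$, every decoder has distortion at least

$$\big\|Z-\mathbb E[Z\mid[W]_c]\big\|^2.\tag{19}$$

For an orthogonal sum of pairs, (19) is the dimension-weighted average of its values on the summands.

Let $(\Lambda_0,\kappa\Lambda_0)$ be a similar pair of rate $R$ from Proposition 1, with $\epsilon_0=\epsilon(\Lambda_0)$ as small as we please. Let $d(m)$ be the value of (19) for this pair when it is scaled so that $m_f=m$. We need three estimates.

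First, $d(m)\ge a$, by (1).

Second, $h(Z\mid[W]_c)\ge h(Z\mid W)=h(Z)+h(U)-h(W)$. The Gaussian maximum-entropy bound then gives

$$d(m)\ge e^{-\epsilon_0}\frac m{1+m}.\tag{20}$$

Third, if $g=1-m/m_0>0$, then

$$d(m)\ge1-32\epsilon_0/g^2.\tag{21}$$

To prove (21), note that $m_c=m/a=m+1-g\le2$. Split $Z=Z_1+Z_2+Z_3$ into independent Gaussian vectors of variances $1-g$, $g/2$ and $g/2$. By (9), the distance $w_0=\mathcal W(U+Z_1,U_{\Lambda_c})$ satisfies

$$w_0^2\le4m_c\epsilon_0\le8\epsilon_0.$$

By (T2),

$$I(Z_3;[W]_c)\le\ln\nu_c-h([U+Z_1+Z_2]_c)\le nw_0^2/g.$$

The maximum-entropy bound shows that the error in estimating $Z_3$ from $[W]_c$ is at least

$$\tfrac g2\,e^{-2w_0^2/g}\ge\tfrac g2-w_0^2.$$

Thus $\|\mathbb E[Z_3\mid[W]_c]\|^2\le w_0^2$. Since $\mathbb E[Z_3\mid[W]_c]=\frac g2\,\mathbb E[Z\mid[W]_c]$, inequality (21) follows.

Now put $y=x^{1/3}/2$, and choose a rational $p\in[ay,\,1.2\,ay]$, so that $p\le0.3$. Let $\Lambda$ be an orthogonal sum of copies of $\Lambda_0$, a fraction $p$ of which are multiplied by $\sqrt{1-y}$. Applying $\kappa$ in each block gives a similar pair of rate $R$. For small $\epsilon_0$,

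$$\epsilon(\Lambda)=\epsilon_0+\ln(1-py)-p\ln(1-y)\le\epsilon_0+py^2\le ax.$$

Consider any scale, and let $m$ be the second moment of the fine lattice in the unshrunk blocks. Below, $o(1)$ refers to $\epsilon_0\to0$ and is uniform in $m$.

*Case 1: $m\ge m_0/(1-0.9y)$.* Use (20) on the unshrunk blocks and $d\ge a$ on the others. This gives

$$\frac{\bar d}a\ge p+\frac{1-p}{1-0.9(1-a)y}-o(1)\ge1+0.315\,y-o(1).$$

*Case 2: $m<m_0/(1-0.9y)$.* The shrunk blocks have $g\ge0.1y$. Use (21) on them and $d\ge a$ on the others. This gives

$$\frac{\bar d}a\ge1-p+\frac pa-o(1)\ge1+\frac y2-o(1).$$

For sufficiently small $\epsilon_0$, both bounds exceed $1+0.3y\ge1+x^{1/3}/7$. ∎
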